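\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\title[Samples and paths in ReLU networks]{ReLU networks that need\\ as many samples as they have paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand\RR{\mathbb{R}}
\newcommand\realiz[1]{\boldsymbol{R}_{#1}}
\newcommand\rmap{\boldsymbol{\Phi}}
\newcommand\xset{\mathcal{X}}
\newcommand\samp{\mathtt{samp}}
\newcommand\actdim{\mathtt{actdim}}
\newcommand\bit{\mathtt{bit}}
\newcommand\pen{\mathtt{pen}}
\newcommand\shift{\mathtt{shift}}
\newcommand\vy{\boldsymbol{y}}
\newcommand\vw{\boldsymbol{w}}

\begin{document}

\begin{abstract}
The parameter $\theta$ of a ReLU network is locally identifiable from a set of inputs if every nearby parameter with the same outputs on this set is a rescaling of $\theta$. Using an embedding indexed by the paths of the network, Stock and Gribonval proved that $O(n^{L})$ inputs suffice for every non-degenerate network of depth $L$ and width $n$. There are only $O(Ln^{2})$ parameters, and that many inputs suffice for almost every non-degenerate $\theta$, so the bound looks like an artifact of the embedding. We show that it is not. For an absolute constant $C$ and all $L\geq 6$, $n\geq C$, we construct a non-degenerate network that is not locally identifiable from fewer than $(n/C)^{L}$ inputs, however they are chosen. At constant width this is exponential in the number of parameters. Without non-degeneracy, the architecture gives no bound at all, and some networks are locally identifiable from a bounded set but from no finite set.
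\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A deep ReLU network has two natural sizes. Its number of parameters grows linearly with the depth, while its number of paths grows exponentially. The second size appears in the work of Stock and Gribonval~\cite{SG}, who map the parameter $\theta$ to a vector $\rmap(\theta)$ with one coordinate per path. The output of the network is locally linear in $\rmap(\theta)$. They deduce that a \emph{non-degenerate} network is determined, locally and up to rescalings, by a number of samples at most of the order of its number of paths.

Lifting a polynomial problem to a large linear space usually overestimates the number of measurements it requires. We ask whether this is the case here: \emph{can a network really need as many samples as it has paths?} The answer is yes, up to an absolute constant factor in the width. This holds even though the samples may be chosen with full knowledge of $\theta$, and only have to exclude parameters arbitrarily close to $\theta$.

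We first review the known upper and lower bounds, then the ideas that our proofs borrow.

\subsection*{Counting Parameters}

Conditions under which a deep ReLU network is determined by its realization were given in~\cite{RK,PL,GLR}. Grillo and Mont\'ufar~\cite{GM} showed that an open set of such parameters exists whenever the input and hidden layers have width at least two. For finite sets of samples, the closest work after~\cite{SG} is that of Bona-Pellissier, Malgouyres and Bachoc~\cite{BMB}. They prove local identifiability when the Jacobian of the sampled outputs has the largest rank compatible with rescalings, and they record the common expectation that one needs as many measurements as free parameters. This rank is the subject of the theory of functional dimension~\cite{GLMW}. These results give no sample bound for an identifiable network with a deficient Jacobian. For shallow networks, where the two sizes have the same order, Xia and Xu~\cite{XX} construct identifying sets of polynomial size.

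\subsection*{Lower Bounds}

No fixed finite set of inputs distinguishes all networks of a given architecture~\cite{XX,SSDMD}, and learning a class of ReLU networks to uniform accuracy can take exponentially many samples~\cite{BGV}. In these results the target is unknown when the samples are selected. We consider instead the size of the best certificate for one known, identifiable network. This is a local version of the teaching dimension of Goldman and Kearns~\cite{GK}.

\subsection*{Ingredients}

A system of polynomial equations can be reduced to as many equations as the dimension of its linear span. This observation underlies both the bound of~\cite{SG} and Helly-type theorems for hypersurfaces~\cite{DF}. Systems in which no equation can be dropped are easy to write down. Our task is to realize one with a network in which \emph{every} weight may move and \emph{every} input may be sampled. We recover weights from the places where neurons switch, as in~\cite{RK,PL}, and we use bit extraction~\cite{BMM} to keep the width independent of the depth. Polynomial equations have also been encoded in networks to prove that training is hard~\cite{AKM,BHJMW}. There the reduction chooses the data, whereas we must control all possible data.

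\medskip

Section~\ref{sec:general} states the results. Section~\ref{sec:freeze} gives a tool to hold most weights of a network fixed and applies it to degenerate networks. Section~\ref{sec:switch} shows how to prescribe the activation patterns that can be observed. Section~\ref{sec:main} combines the two to prove the lower bound.

\section{General setting and main results}\label{sec:general}

We follow the notations of~\cite{SG} and write $\sigma(t)=\max(t,0)$. A network of depth $L$ has an input layer $N_{0}$, hidden layers $N_{1},\ldots,N_{L-1}$ with union $H$, and a single linear output neuron. Its \emph{width} is $\max_{0\leq\ell<L}|N_{\ell}|$. Consecutive layers are fully connected, and weights may vanish. The parameter $\theta\in\RR^{P}$ collects all weights $w_{\mu\to\nu}$ and biases $b_{\nu}$. A hidden neuron has pre-activation $z_{\nu}(\theta,x)$ and output $y_{\nu}(\theta,x)=\sigma(z_{\nu}(\theta,x))$. The outputs of layer $\ell$ form the vector $\vy_{\ell}(\theta,x)$, and the realization is $\realiz{\theta}$.

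\subsection{Local identifiability and its cost}

To rescale a hidden neuron is to multiply its incoming weights and bias by some $\lambda>0$ and to divide its outgoing weights by $\lambda$. We write $\theta'\sim_{S}\theta$ if the two parameters are related by such operations.

\begin{definition}
A parameter $\theta$ is \emph{locally S-identifiable from} $F\subseteq\RR^{N_{0}}$ if every $\theta'\in\RR^{P}$ close enough to $\theta$ with $\realiz{\theta'}=\realiz{\theta}$ on $F$ satisfies $\theta'\sim_{S}\theta$. We denote by $\samp(\theta)$ the least cardinality of such a set, with $\samp(\theta)=\infty$ if there is no finite one.
\end{definition}

A parameter is \emph{admissible} if each hidden neuron has a nonzero incoming weight and a nonzero outgoing weight. Let $\xset_{\theta}$ be the set of inputs where no hidden pre-activation vanishes.\footnote{These are the inputs where the activations are locally constant in $(\theta,x)$, which is the description used in the proofs of~\cite{SG}. The set defined there through bent hyperplanes contains this one, so the networks of Theorem~\ref{th:main} are non-degenerate under either description.} Each partial path from a hidden layer to the last hidden layer has an activation, the product of the activations of its neurons. The \emph{activation dimension} $\actdim(\theta)$ is the dimension of the space of functions on $\xset_{\theta}$ spanned by these activations and the constant $1$. The following result can serve here as the definition of non-degeneracy.

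\begin{theorem}[{\cite[Theorem 5]{SG}}]\label{th:SG}
An admissible $\theta$ is non-degenerate if, and only if, it is locally S-identifiable from a finite subset of $\xset_{\theta}$. In that case $\samp(\theta)\leq(|N_{0}|+1)\,\actdim(\theta)$.
\end{theorem}

For width at most $n$, with $n\geq2$, this gives
\begin{equation}\label{eq:upper}
\samp(\theta)\leq(n+1)(1+n+\cdots+n^{L-1})\leq 3n^{L}.
\end{equation}
Typical parameters need far fewer samples. The next lemma follows from the rank arguments of~\cite{BMB,GLMW}, which we recall in Appendix~\ref{app:generic}.

\begin{lemma}\label{lem:generic}
Outside a set of measure zero, every non-degenerate $\theta$ has $\samp(\theta)\leq P-|H|$.
\end{lemma}

\subsection{The worst case is governed by the paths}

Our main result matches~\eqref{eq:upper}.

\begin{theorem}\label{th:main}
There is an absolute constant $C\geq2$ such that, for all $L\geq6$ and $n\geq C$,
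\[
(n/C)^{L}\ \leq\ \max_{\theta}\ \samp(\theta)\ \leq\ 3n^{L},
\]
where $\theta$ ranges over the non-degenerate networks of depth $L$ and width at most $n$.
\end{theorem}

The proof is in Section~\ref{sec:main}. At each fixed depth $L\geq6$ the worst case is therefore $\Theta(n^{L})$. In particular, neither of the two factors in Theorem~\ref{th:SG} can be replaced by a quantity of smaller order. Fixing the width instead, say $n=\lceil2C\rceil$, gives $P=O(L)$ and the following.

\begin{corollary}
There are arbitrarily deep non-degenerate networks of constant width with $\samp(\theta)\geq2^{\Omega(P)}$.
\end{corollary}

\subsection{Degenerate parameters}

A degenerate parameter may still be locally S-identifiable from a finite set that leaves $\xset_{\theta}$, as shown by the absolute value~\cite[Example 4]{SG}. The bound~\eqref{eq:upper} does not extend to such parameters in any form.

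\begin{theorem}\label{th:degenerate}
The following hold at depth $L=6$.
\begin{enumerate}[a)]
\item There is an architecture on which $\samp(\theta)$ takes arbitrarily large finite values.
\item There is a parameter that is locally S-identifiable from a bounded set, but from no finite set.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:freeze}.

\subsection{The idea of the construction}

Consider unknown vectors $t_{0},\ldots,t_{L-1}\in\RR^{m}$ and the equations
\begin{equation}\label{eq:toy}
\|t_{0}\|_{2}^{2}=\cdots=\|t_{L-1}\|_{2}^{2},\qquad
t_{0,i_{0}}\,t_{1,i_{1}}\cdots t_{L-1,i_{L-1}}=0\quad\text{for all } i_{0},\ldots,i_{L-1}.
\end{equation}
The only solution is zero. If any one of the $m^{L}$ product equations is omitted, the system has the arbitrarily small solutions $t_{\ell}=\epsilon\,\boldsymbol{e}_{i_{\ell}}$.

We build a network in which the $t_{\ell}$ are perturbations of weights and each product is carried by one path. Three things must be arranged. The other weights must be determined, although they are not constrained (Section~\ref{sec:freeze}). No input may reveal several products at once (Section~\ref{sec:switch}). Finally, the sums of squares in~\eqref{eq:toy} must be obtained from a realization that is locally affine in each weight (Section~\ref{sec:main}).

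\subsection{Discussion}

\subsubsection*{Certifying a reconstruction.}
The competitors that we construct are arbitrarily close to $\theta$ and not equivalent to it, so they have a different realization. With fewer than $(n/C)^{L}$ queries, adaptive or not, one can therefore certify neither the parameter nor the function. The lower bound also applies to global identifiability up to permutations and rescalings, by~\cite[Theorem 2]{SG}. We do not claim that our networks are globally identifiable.

\subsubsection*{Rank conditions.}
If the Jacobian has rank $P-|H|$ on some set of samples, then $P-|H|$ of them suffice. For large $n$ our networks thus fail the sufficient condition of~\cite{BMB} on every subset of $\xset_{\theta}$. They are identified through higher-order terms, which $\rmap$ retains and the Jacobian discards.

\subsubsection*{Small depths.}
For $L=2$ the bound~\eqref{eq:upper} has the order of the number of parameters. We leave open the depths $3$, $4$ and $5$, and we have not tried to optimize $C$.

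\section{Freezing the weights outside a core}\label{sec:freeze}

From now on $L\geq6$. A \emph{core} is a set $K\subseteq H$, and we write $K_{\ell}=K\cap N_{\ell}$. The \emph{free coordinates} of $\theta$ are the weights of the edges joining two core neurons, together with the incoming weights and biases of $K_{1}$. A \emph{core perturbation} is a vector $\delta\in\RR^{P}$ supported on the free coordinates.

\begin{definition}
Consider a parameter $\theta$, a core $K$ and a set of inputs $F$.
\begin{itemize}
\item $F$ \emph{determines the core} if, for every small enough core perturbation $\delta$ with $\realiz{\theta+\delta}=\realiz{\theta}$ on $F$, the parameter $\theta+\delta$ is obtained from $\theta$ by rescaling neurons of $K_{1}$.
\item $F$ \emph{is evaded} if there are arbitrarily small core perturbations $\delta$ that make some zero weight nonzero and satisfy $\vy_{L-1}(\theta+\delta,x)=\vy_{L-1}(\theta,x)$ for all $x\in F$.
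\end{itemize}
\end{definition}

We use the following assumptions, which do not require $\theta$ to be admissible.
\begin{enumerate}[({A}1)]
\item The realization is $\sum_{\nu\in N_{L-1}}y_{\nu}$, and the pre-activations of layer $2$ are bounded on $\RR^{N_{0}}$.
\item Each neuron of $K_{1}$ has a nonzero weight towards $K_{2}$, and only zero weights towards $N_{2}\setminus K_{2}$.
\item For each $\mu\in N_{1}$, the function $z_{\mu}$ is nonconstant and vanishes at a point $x^{\mu}$ where the other first-layer pre-activations are nonzero, those of $K_{1}\setminus\{\mu\}$ being negative.
\end{enumerate}

\begin{lemma}\label{lem:freeze}
Assume that $(\theta,K)$ satisfies \textup{(A1)--(A3)}, with depth $L$ and width at most $n$. There is an admissible parameter $\hat\theta$ of depth $L$ and width at most $40n$, on an architecture that depends only on that of $\theta$ and on $K$, with the following properties.
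\begin{enumerate}[a)]
\item If a bounded set $F$ determines the core, then $\hat\theta$ is locally S-identifiable from a bounded set $\hat F$. If $F$ is finite then so is $\hat F$, and if moreover $F\subset\xset_{\theta}$ then $\hat F\subset\xset_{\hat\theta}$.
\item If every set of fewer than $N$ inputs is evaded, then $\samp(\hat\theta)\geq N$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:freeze}. It adds inputs that give access to a calibration regime. In this regime all non-free coordinates can be read off the realization, while no two adjacent core neurons are ever active together. As a first application we treat degenerate parameters.

\begin{proof}[Proof of Theorem~\ref{th:degenerate}]
In both parts the input is scalar, $K_{1}=\emptyset$, and the first layer provides $s=\sigma(x)-\sigma(x-3)\in[0,3]$. The realization is the sum of the neurons of layer $5$. Thus (A1)--(A3) hold, and we apply Lemma~\ref{lem:freeze}.

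{\bf a)} Let $K_{2}$ consist of two neurons with outputs $1$ and $1+s$. Let $K_{3}$ consist of two neurons with bias $1$ and zero incoming weights. After a small core perturbation their outputs are $1+f(s)$ and $1+g(s)$, where the affine functions $f,g$ parameterize the four free weights. Non-core neurons carry $\sigma(s-1)$ and $\sigma(2-s)$ up to layer $4$, which also computes $\sigma(\pm f)$ and $1+g$. Given an integer $N\geq 1$, layer $5$ computes
\[
\sigma(|f|-g),\qquad\sigma(g-4N|f|),\qquad\sigma\big(f-\sigma(s-1)\big),\qquad\sigma\big(-f-\sigma(2-s)\big).
\]
All four vanish identically when $f=g=0$.

Suppose that they vanish on $F=\frac{1}{4N}\mathbb{Z}\cap[0,3]$. Then $f(1)\leq0\leq f(2)$, so $f=a(s-s_{0})$ with $a\geq0$ and $s_{0}\in[1,2]$. From $g\geq|f|$ at $0$ and $3$ we get $g\geq a$ on $[0,3]$. At the point of $F$ nearest to $s_{0}$ we have $a\leq g\leq4N|f|\leq a/2$. Hence $f=0$, and then $g=0$. So $F$ determines the core.

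Given fewer than $N$ inputs, some $s_{0}\in[1,2]$ is at distance at least $1/(2N)$ from all their values of $s$. For $0<a<1/2$, the choice $f=a(s-s_{0})$, $g=2a$ keeps the four neurons at zero on these inputs. The set is evaded, so $N\leq\samp(\hat\theta)<\infty$. The architecture does not depend on $N$.

{\bf b)} Let $K_{2}$ and $K_{3}$ each consist of one neuron with bias $1$ and zero incoming weights. There is one free weight $t$, and the second neuron outputs $1+t$. Carry $s$ to layer $3$. Let layer $4$ compute $\sigma(\pm t)$ and $\sigma(\pm(s-1-2t))$, and let layer $5$ compute $\sigma(|t|-|s-1-2t|)$. This is nonzero exactly when $s$ lies strictly between $1+t$ and $1+3t$. Hence $[0,3]$ determines the core, while every finite set is evaded.
\end{proof}

\section{Prescribing the visible activation patterns}\label{sec:switch}

\subsection{Circuits and tests}

A \emph{circuit} consists of layers $B_{1},\ldots,B_{L-1}$ with union $B$, weights $w_{e}\geq0$ on the edges between consecutive layers, and a core $K\subseteq B$ satisfying (A2). Each $\mu\in B_{1}$ has its own input coordinate $x_{\mu}$. A \emph{test} is a set $T\subseteq B$ with exactly one neuron in $B_{L-1}$.

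A core perturbation $\delta$ consists of a number $\delta_{e}$ for each edge between core neurons and an affine function $\xi_{\mu}$ of the input for each $\mu\in K_{1}$. We set the other $\delta_{e}$ and $\xi_{\mu}$ to zero. Under a test $T$, the neurons take the values $Y_{\nu}=0$ for $\nu\notin T$ and
\begin{equation}\label{eq:values}
\begin{aligned}
Y_{\mu}&=x_{\mu}+\xi_{\mu}(x)&&(\mu\in T\cap B_{1}),\\
Y_{\nu}&=1+\sum_{\mu\in B_{\ell-1}}(w_{\mu\to\nu}+\delta_{\mu\to\nu})Y_{\mu}-\sum_{\mu\in T\cap K_{1}}w_{\mu\to\nu}x_{\mu}\qquad&&(\nu\in T\cap B_{\ell},\ \ell\geq2),
\end{aligned}
\end{equation}
where the last sum is present only for $\ell=2$. Let $\Delta_{T}(\delta,x)$ be the value of the last neuron of $T$ minus its value at $\delta=0$. This is an affine function of $x$.

A family of tests is \emph{flat} if its indicator vectors are exactly the points of $\{0,1\}^{B}$ in some affine subspace. A family is flat as soon as each of its tests has a \emph{private} neuron, one that belongs to no other test of the family. Indeed, an affine combination that lies in $\{0,1\}^{B}$ then has coefficients in $\{0,1\}$, and they sum to one.

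\subsection{From circuits to networks}

\begin{lemma}\label{lem:switch}
Consider a circuit with at most $n$ neurons per layer, and a union $\mathcal{T}$ of at most $n$ flat families of tests. The circuit extends to a network $\theta$ of depth $L$ and width $O(n)$, with an absolute implied constant, such that $(\theta,K)$ satisfies \textup{(A1)--(A3)}. Moreover there are disjoint sets of inputs $\Omega_{T}$, $T\in\mathcal{T}$, with the following properties.
\begin{enumerate}[a)]
\item Outside $\cup_{T}\Omega_{T}$, all pre-activations of layer $L-1$ are negative.
\item For $x\in\Omega_{T}$, the pre-activations of $N_{L-1}\setminus T$ are negative. A core perturbation $\delta$, small enough depending on $x$, changes the remaining one by $\Delta_{T}(\delta,x)$.
\item The last neuron of $T$ is active on a nonempty open subset of $\Omega_{T}\cap\xset_{\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
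{\bf Switches.} Let $I_{0}=[-5,-3]$ and $I_{1}=[3,5]$, and let $I'_{0},I'_{1}$ be their middle halves. Fix bounded continuous piecewise linear functions as follows, the first four with values in $[0,1]$:
\begin{itemize}
\item $\bit$ equals $0$ on $I_{0}$ and $1$ on $I_{1}$;
\item $\pen$ equals $0$ on $I'_{0}\cup I'_{1}$ and $1$ outside $I_{0}\cup I_{1}$;
\item $\pen_{0}$ equals $0$ on $[-\frac12,\frac12]$ and $1$ outside $[-1,1]$;
\item $\chi$ equals $1$ on $[-\frac14,\frac14]$, equals $0$ outside $[-\frac12,\frac12]$, and is affine on the two remaining intervals;
\item $\shift$ maps each of $I'_{0}$ and $I'_{1}$ affinely onto $[-5,5]$.
\end{itemize}
The inputs are $(x_{\mu})_{\mu\in B_{1}}$, a coordinate $x_{0}$, and $x'_{1},\ldots,x'_{n}$. Each $\nu\in B$ has a \emph{switch} $s_{\nu}$. For $\mu\in B_{1}$ it is $x_{\mu}+x_{0}$. For the $j$-th neuron of $B_{\ell}$, $\ell\geq2$, it is the iterate $\shift^{\ell-2}(x'_{j})$.

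For the $k$-th flat family, choose an affine function $\phi_{k}$ on $\RR^{B}$ that vanishes on the family and has modulus at least $1$ on the rest of $\{0,1\}^{B}$. With $\beta=(\bit(s_{\nu}))_{\nu\in B}$, define
\[
\Pi=1-\sum_{k}\chi(\phi_{k}(\beta))+n\Big(\pen_{0}(x_{0})+\sum_{\nu\in B}\pen(s_{\nu})\Big).
\]

{\bf Auxiliary neurons.} Say that a quantity is \emph{available} at layer $\ell$ if it is an affine function of the outputs of that layer. A fixed bounded piecewise linear function of such a quantity $s$ is then available at layer $\ell+1$, using $O(1)$ neurons $\sigma(s-c)$. A bounded quantity can also be copied to the next layer by one neuron that is always active.

For $\nu\in B_{\ell}$ with $\ell\geq2$, we make $s_{\nu}$ available at layer $\ell-2$, and $\bit(s_{\nu})$ and $\pen(s_{\nu})$ at layer $\ell-1$. For $\ell=1$ they are available at layer $1$. For $\ell=L-1$ we also obtain them at layer $L-3$, using $\bit\circ\shift$ and $\pen\circ\shift$. With $n+1$ running totals, the $\phi_{k}(\beta)$ and the sum of the penalties are available at layer $L-3$. Hence $\Pi$ is available at layer $L-2$. This takes $O(n)$ neurons per layer, none of which reads a circuit neuron.

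{\bf Circuit neurons.} For $\mu\in B_{1}$ set $z_{\mu}=x_{\mu}$, and use further first-layer neurons to form
\[
\tilde y_{\mu}=
\begin{cases}
y_{\mu}-2\sigma(x_{\mu}+1)+\sigma(x_{\mu}+2),&\mu\in K_{1},\\
y_{\mu}-\sigma(x_{\mu}-6),&\mu\notin K_{1}.
\end{cases}
\]
These functions are bounded. In later layers put $\tilde y_{\mu}=y_{\mu}$. For $\nu\in B_{\ell}$, $\ell\geq2$, set
\[
z_{\nu}=1+\sum_{\mu\in B_{\ell-1}}w_{\mu\to\nu}\tilde y_{\mu}-\mathtt{1}_{\ell=L-1}\,\Lambda\Pi-\Lambda_{\ell}\big(1-\bit(s_{\nu})\big).
\]
Choose $\Lambda_{2},\ldots,\Lambda_{L-2},\Lambda,\Lambda_{L-1}$ in this order, each larger than the supremum of the modulus of the expression preceding its term. The last hidden layer is $B_{L-1}$, and the realization is the sum of its outputs.

Assumptions (A1) and (A2) are clear. After merging identical auxiliary neurons, the first-layer hyperplanes are distinct. Each of them contains points with $x_{\mu}<0$ for all the other $\mu\in K_{1}$; for the hyperplanes $x_{\mu}+x_{0}=c$, take $x_{0}$ large. A generic such point gives (A3).

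{\bf Conclusion.} Let $\Omega_{T}$ be the set where $|x_{0}|\leq1$, $s_{\nu}\in I_{1}$ for $\nu\in T$, and $s_{\nu}\in I_{0}$ for $\nu\notin T$. Outside these sets, either some penalty equals $1$, or $\beta$ is a binary vector that is not a test of $\mathcal{T}$. In both cases $\Pi\geq1$, which gives a).

On $\Omega_{T}$ we have $x_{\mu}\in[2,6]$ for $\mu\in T\cap B_{1}$, and $x_{\mu}\leq-2$ for $\mu\in B_{1}\setminus T$. So $\tilde y_{\mu}-y_{\mu}$ equals $-x_{\mu}$ for $\mu\in T\cap K_{1}$, and $0$ otherwise. Circuit neurons outside $T$ have negative pre-activations, and those of $T$ before the last layer have positive ones. These signs persist under small perturbations. The network therefore computes~\eqref{eq:values}, up to the term $\Lambda\Pi$, which does not depend on $\delta$. This gives b).

By the choice of $\shift$, there is a nonempty open subset of $\Omega_{T}$ on which all penalties vanish and all switches and iterates are nonconstant affine functions. There $\Pi\leq0$, so the last neuron of $T$ is active. The values $\phi_{k}(\beta)$ avoid the breakpoints of $\chi$, so removing finitely many hyperplanes leaves a subset of $\xset_{\theta}$. This gives c).
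\end{proof}

\section{Proof of Theorem~\ref{th:main}: a circuit in which every path counts}\label{sec:main}

Fix $m\geq1$. We construct a non-degenerate network of depth $L$ and width $O(m)$ with $\samp\geq m^{L}$.

\subsection{The circuit}

Indices $i,j,k$ range over $\{1,\ldots,m\}$, and $\alpha=(g,i)$ with $0\leq g\leq L-1$. Put $\kappa(g)=\min(\max(g,2),L-4)$. This function is nondecreasing and takes each value at most six times. We abbreviate $\kappa=\kappa(g)$ when $g$ is clear. The core neurons are:
\begin{itemize}
\item $a_{\ell,i}$ in layer $\ell$ for $1\leq\ell\leq L-1$, and $\bar a_{\ell,i}$ in layer $\ell$ for $2\leq\ell\leq L-2$;
\item $p_{g,i}$ in layer $\kappa(g)$, $o_{g}$ in layer $\kappa(g)+1$, and $q_{g,i}$ in layer $\kappa(g)+2$;
\item $p_{\star}$ in layer $2$, and $o_{\star}$ in layer $3$;
\item two chains $h_{\ell}$ and $\bar h_{\ell}$, $3\leq\ell\leq L-3$, whose union is denoted $\mathcal{H}$.
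\end{itemize}
The non-core neurons are a set $\mathcal{D}=\{d_{1},\ldots,d_{m}\}$ in layer $1$, and two chains $\mathcal{R}$ and $\mathcal{R}'$ with one neuron each in the layers $3,\ldots,L-1$. Every layer has $O(m)$ neurons.

The following edges have weight $1$, and all others have weight $0$:
\begin{itemize}
\item $a_{1,i}\to a_{2,j}$, $\ d_{k}\to p_{0,k}$, $\ q_{L-1,j}\to a_{L-1,j}$, and the edges along each of the four chains;
\item the edges from the core neurons of layers $2,\ldots,L-2$ to $\mathcal{R}$;
\item the edges from the same neurons, except the $h_{\ell}$, to $\mathcal{R}'$.
\end{itemize}
We name some coordinates of a core perturbation:
\[
\begin{array}{lll}
t_{\alpha}\ \text{on}\ p_{\alpha}\to h_{\kappa+1},\quad&
t'_{\alpha}\ \text{on}\ h_{\kappa+1}\to q_{\alpha},\quad&
t''_{\alpha}\ \text{on}\ \bar h_{\kappa+1}\to q_{\alpha},\\[2pt]
\rho_{g,i}\ \text{on}\ p_{g,i}\to o_{g},&
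\tau\ \text{on}\ p_{\star}\to o_{\star},&\\[2pt]
\omega_{\ell}^{ij}\ \text{on}\ a_{\ell-1,i}\to a_{\ell,j},\quad&
\bar\omega_{\ell}^{ij}\ \text{on}\ \bar a_{\ell-1,i}\to a_{\ell,j}.\quad&
\end{array}
\]
The other edges between core neurons are called \emph{unnamed}. With $\mu=a_{1,i}$, we also define the affine functions
\[
\Xi^{ij}(x)=(1+\omega_{2}^{ij})(x_{\mu}+\xi_{\mu}(x))-x_{\mu},\qquad
\lambda(x)=\sum_{k}t_{0,k}(1+x_{d_{k}}).
\]

\subsection{The tests}

The table lists the tests for all values of the indices, with $3\leq\ell\leq L-1$ in (T5) and (T6). The chain $\mathcal{R}$ or $\mathcal{R}'$ is omitted from any test that contains some $a_{L-1,j}$. The right column gives $\Delta_{T}$ \emph{when the expressions of all earlier rows vanish}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
&\text{test }T&\Delta_{T}\\\hline
\text{(T0)}&\{\mu,\nu\}\cup\mathcal{R},\ \text{for } \mu\to\nu\text{ unnamed}&\delta_{\mu\to\nu}Y_{\mu}\\
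\text{(T1)}&\{h_{\kappa+1},\bar h_{\kappa+1},q_{\alpha}\}\cup\mathcal{R}&t'_{\alpha}+t''_{\alpha}\\
\text{(T2)}&\{p_{\alpha},h_{\kappa+1},q_{\alpha}\}\cup\mathcal{R}&t_{\alpha}+(1+t_{\alpha})t'_{\alpha}\\
\text{(T3)}&\{p_{g,i},q_{g,i},o_{g}\}\cup\mathcal{H}\cup\mathcal{R}'&\rho_{g,i}+t_{g,i}t'_{g,i}\\
\text{(T4)}&\{p_{g,1},\ldots,p_{g,m},o_{g},p_{\star},o_{\star}\}\cup\mathcal{R}&\tau+\sum_{i}\rho_{g,i}\\
\text{(T5)}&\{a_{\ell-1,i},\bar a_{\ell-1,i},a_{\ell,j}\}\cup\mathcal{R}&\omega_{\ell}^{ij}+\bar\omega_{\ell}^{ij}\\
\text{(T6)}&\{a_{\ell-1,i},a_{\ell,j},p_{\ell-1,i},q_{\ell,j}\}\cup\mathcal{H}\cup\mathcal{R}'&\omega_{\ell}^{ij}+t_{\ell-1,i}t'_{\ell,j}\\
\text{(T7)}&\{a_{1,i},a_{2,j},p_{0,1},\ldots,p_{0,m},q_{1,i}\}\cup\mathcal{D}\cup\mathcal{H}\cup\mathcal{R}'&\Xi^{ij}+t'_{1,i}\lambda\\
\text{(T8)}&\{a_{1,i_{1}},\ldots,a_{L-1,i_{L-1}},\bar a_{2,i_{2}},\ldots,\bar a_{L-2,i_{L-2}}\}&\Xi^{i_{1}i_{2}}\prod_{\ell=3}^{L-1}\omega_{\ell}^{i_{\ell-1}i_{\ell}}
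\end{array}
\]

These expressions follow from~\eqref{eq:values}. The chain $\mathcal{R}$ adds up the changes of all core neurons in layers $2,\ldots,L-2$, and $\mathcal{R}'$ does the same while ignoring the $h_{\ell}$. In (T0), $Y_{\mu}$ is $1$ or $x_{\mu}+\xi_{\mu}$, so for small $\delta$ this row says that the unnamed edges are unperturbed. Rows (T1), (T2), (T4) and (T5) are then immediate.

When $\mathcal{H}\subset T$, each $p_{g,i}\in T$ contributes $t_{g,i}Y_{p_{g,i}}$ to the difference $Y_{h_{\ell}}-Y_{\bar h_{\ell}}$ for all $\ell>\kappa(g)$. By (T1), the value of $q_{\alpha}$ changes by $t'_{\alpha}$ times this difference. Since $\kappa$ is nondecreasing, we obtain the products in (T3), (T6) and (T7). For $\ell=L-1$ in (T6), the product reaches $a_{L-1,j}$ through the edge from $q_{L-1,j}$. In (T7) and (T8), the value of $a_{2,j}$ is $1+\Xi^{ij}$. In (T8) each $\bar a_{\ell,i_{\ell}}$ has value $1$, so by (T5) each layer multiplies the deviation from $1$ by the corresponding $\omega$.

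The tests form $O(m)$ flat families. The family (T8) is defined by linear equations on the indicator vectors. In each of (T1)--(T4), every test has a private neuron, $q_{\alpha}$ or $o_{g}$. Each of (T0), (T5), (T6) and (T7) is indexed by edges $\mu\to\nu$, which join two $a$-neurons in the last three cases. Split it according to the position of $\nu$ in its layer and the parity of that layer. In each resulting family, $\mu$ is private.

Let $\theta$ be the network given by Lemma~\ref{lem:switch}. For small $\delta$, the vanishing of (T0)--(T7) is equivalent to the unnamed edges being unperturbed, together with
\begin{gather}
t'_{\alpha}=-t''_{\alpha}=-\frac{t_{\alpha}}{1+t_{\alpha}},\quad
\rho_{\alpha}=\frac{t_{\alpha}^{2}}{1+t_{\alpha}},\quad
\omega_{\ell}^{ij}=-\bar\omega_{\ell}^{ij}=-t_{\ell-1,i}t'_{\ell,j}\ \ (\ell\geq3),\quad
\Xi^{ij}=-t'_{1,i}\lambda,\label{eq:ties}\\
\sum_{i}\frac{t_{g,i}^{2}}{1+t_{g,i}}=-\tau\qquad(0\leq g\leq L-1).\label{eq:norms}
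\end{gather}
The tests (T8) then give
\begin{equation}\label{eq:product}
\Delta_{T}=\pm\,\lambda(x)\,t'_{1,i_{1}}\prod_{\ell=3}^{L-1}t_{\ell-1,i_{\ell-1}}\,t'_{\ell,i_{\ell}}.
\end{equation}
This is the promised version of~\eqref{eq:toy}. We write $t_{g}=(t_{g,i})_{i}$.

\subsection{All tests together determine the core}

\begin{lemma}\label{lem:determine}
A finite subset of $\xset_{\theta}$ determines the core.
\end{lemma}

\begin{proof}
For each test take an affine basis in the open set of Lemma~\ref{lem:switch}-c). If $\delta$ is small and $\realiz{\theta+\delta}=\realiz{\theta}$ on these points, then every $\Delta_{T}(\delta,\cdot)$ vanishes identically. So \eqref{eq:ties} and~\eqref{eq:norms} hold.

If $\tau\neq0$, then every $t_{g}$ is nonzero by~\eqref{eq:norms}. In particular $\lambda\neq0$. Choosing $i_{\ell}$ with $t_{\ell,i_{\ell}}\neq0$ for each $\ell\geq1$ makes~\eqref{eq:product} nonzero, a contradiction. Hence $\tau=0$, and~\eqref{eq:norms} forces $t_{g}=0$ for all $g$.

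By~\eqref{eq:ties}, only the $\xi_{\mu}$ and the $\omega_{2}^{ij}$ can be nonzero, and $\Xi^{ij}=0$. For $\mu=a_{1,i}$ this reads $x_{\mu}+\xi_{\mu}=x_{\mu}/(1+\omega_{2}^{ij})$ for every $j$. Thus $\omega_{2}^{ij}$ does not depend on $j$, and $\delta$ rescales the neurons $a_{1,i}$.
\end{proof}

\subsection{Every path needs its own samples}

\begin{lemma}\label{lem:evade}
Every set $F$ of fewer than $m^{L}$ inputs is evaded.
\end{lemma}

\begin{proof}
There are $m^{L-1}$ tests of type (T8), and their sets $\Omega_{T}$ are disjoint. So for one of them, $T^{*}$ with indices $(i_{1},\ldots,i_{L-1})$, the set $F\cap\Omega_{T^{*}}$ has fewer than $m$ points. Choose a nonzero $v\in\RR^{m}$ such that $\sum_{k}v_{k}(1+x_{d_{k}})=0$ at each of these points.

Put $t_{0}=\epsilon_{0}v$ and $t_{g}=\epsilon_{g}\boldsymbol{e}_{i_{g}}$ for $g\geq1$. For every small $\tau<0$, the intermediate value theorem gives $\epsilon_{g}>0$ that satisfy~\eqref{eq:norms} and tend to zero with $\tau$. Define the other named coordinates by~\eqref{eq:ties}, with $\omega_{2}^{ij}=0$ and $\xi_{a_{1,i}}=-t'_{1,i}\lambda$, and leave the unnamed edges unperturbed. The resulting $\delta$ tends to zero with $\tau$, and it makes some zero weights nonzero.

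The functions $\Delta_{T}$ of types (T0)--(T7) vanish by construction. For $T\neq T^{*}$ of type (T8), a factor in~\eqref{eq:product} is zero. For $T^{*}$, the factor $\lambda$ vanishes on $F\cap\Omega_{T^{*}}$. Since $F$ is finite, Lemma~\ref{lem:switch}-a),b) shows that $\vy_{L-1}$ is unchanged on $F$ when $|\tau|$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:freeze} to $\theta$. The network $\hat\theta$ is admissible and has width at most $C'm$ for an absolute constant $C'\geq1$. It is non-degenerate by Lemma~\ref{lem:determine} and Theorem~\ref{th:SG}, and $\samp(\hat\theta)\geq m^{L}$ by Lemma~\ref{lem:evade}. Take $m=\lfloor n/C'\rfloor$ and $C=2C'$. The upper bound is~\eqref{eq:upper}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:freeze}}\label{app:freeze}

\subsection{Construction}\label{app:construction}

The neurons of $\theta$ are called \emph{old}. Each old neuron of the layers $2,\ldots,L-1$ receives a label, its \emph{color}, which records its position in its layer, the parity of the layer, and whether it lies in the core. The core neurons of these layers receive a second label, \texttt{even} or \texttt{odd}, according to their layer.

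We add \emph{two} inputs $u_{k}$ for each label and let $J$ be the set of their indices, so that $|J|\leq8n+4$. The \emph{parity inputs} are $u_{\mathsf e},u_{\mathsf e'}$ for \texttt{even} and $u_{\mathsf o},u_{\mathsf o'}$ for \texttt{odd}. We add five more inputs $u_{0},u_{\star},u_{\mathsf g},u_{\mathsf v},u_{\mathsf v'}$.

Let $M=10^{L}$, and let $\Lambda_{1}$ be a large constant, fixed in Section~\ref{app:witness}. We add to the first layer one neuron for each term of
\begin{align*}
e_{2}&=\sigma(u_{\star})-\sigma(u_{\star}-2),\\
A&=\sigma(-u_{0})+\sum_{k\in J\cup\{\star\}}\sigma(u_{k}+u_{0}+1),\\
S&=\sigma(4M-u_{\mathsf e}-u_{\mathsf e'}-u_{\mathsf o}-u_{\mathsf o'})+\sum_{\mu\in K_{1}}\sigma\big(4M+\Lambda_{1}z_{\mu}(\theta,x)-u_{\mathsf e}-u_{\mathsf e'}\big).
\end{align*}
Fix $0<\epsilon\leq1$ such that $\epsilon A\leq1$ whenever $\|u\|_{\infty}\leq7M$. For each $k\in J\cup\{\mathsf g,\mathsf v,\mathsf v'\}$ we add a \emph{chain} with one neuron per hidden layer. It is given by $y_{k,1}=\sigma(u_{k})$ and $y_{k,\ell}=\sigma(y_{k,\ell-1}-1/L)$, except that
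\[
y_{\mathsf g,2}=\sigma(4-y_{\mathsf g,1}-\epsilon A),\qquad
y_{k,2}=\sigma(4-y_{k,1}-S)\quad(k=\mathsf v,\mathsf v').
\]
The neurons of the chains $\mathsf v,\mathsf v'$ in layers $\ell\geq2$ are the \emph{viewers}. For $\ell\geq3$ put $e_{\ell}=y_{\mathsf v,\ell-1}+y_{\mathsf v',\ell-1}$.

For an old neuron $\nu$ of layer $\ell\geq2$, let $I_{\nu}$ be the sum of the $y_{k,\ell-1}$ over the two or four inputs of its labels. With $\bar y=4-(L-4)/L$, the maximum of $y_{\mathsf g,L-2}$, its pre-activation becomes
\[
z_{\nu}=b_{\nu}+\sum_{\mu\ \text{old}}w_{\mu\to\nu}y_{\mu}-\mathtt{1}_{\ell=L-1}\,\Lambda(\bar y-y_{\mathsf g,L-2})+\Lambda_{\ell}\big(10^{\ell}e_{\ell}-I_{\nu}\big).
\]
Using only (A1), $0\leq e_{\ell}\leq8$ and $I_{\nu}\geq0$, we can bound the old outputs layer by layer from layer $2$ on. With these bounds, choose each $\Lambda_{\ell}$ larger than the modulus of the expression preceding its term, and choose $\Lambda$ so that $\Lambda\epsilon$ has the same property. The realization is the sum of all outputs of layer $L-1$. This defines a parameter $\theta^{\circ}$ of width at most $40n$.

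The parameter $\hat\theta$ will be obtained from $\theta^{\circ}$ by slightly decreasing the weights of all edges that enter a viewer and do not come from $K_{1}$. Its core is still $K$, and its free coordinates include the weights from $u$ to $K_{1}$. Decreasing these weights can only decrease the pre-activations of the viewers. Hence the following hold for both $\theta^{\circ}$ and $\hat\theta$.

\begin{enumerate}[({P}1)]
\item We have $0\leq e_{\ell}\leq8$. If $S>4$, or if $u_{\mathsf v},u_{\mathsf v'}>4$, then all viewers have negative pre-activations, also after any core perturbation.
\item An old neuron of layer $\ell\geq2$ has $z_{\nu}<0$ if $I_{\nu}\geq8\cdot10^{\ell}+1$. It has $z_{\nu}>0$ if $e_{\ell}\geq1$ and $I_{\nu}\leq10^{\ell}-1$.
\end{enumerate}

Call an input \emph{safe} if the core pre-activations are negative in all even layers, or negative in all odd layers.

\begin{enumerate}[({P}1)]\setcounter{enumi}{2}
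\item Every input with $S\leq4$ is safe.
\item At a safe input, a small core perturbation changes no output outside $K_{1}$.
\end{enumerate}

For (P3), note that $S\leq4$ forces some parity input to be at least $M-1$. If $u_{\mathsf e}$ or $u_{\mathsf e'}$ is, then (P2) applies to the even layers. Otherwise (P2) applies to the odd layers $\ell\geq3$, and $\Lambda_{1}z_{\mu}\leq4-4M+2(M-1)<0$ for $\mu\in K_{1}$. For (P4), each edge between core neurons has an endpoint that remains inactive. A neuron of $K_{1}$ either remains inactive, or feeds only neurons that do.

\subsection{Witnesses}\label{app:witness}

A \emph{witness} for a hidden neuron $\nu\notin K_{1}$ is a safe input at which $z_{\nu}=0$ with nonzero gradient, no other pre-activation vanishes, and all viewers of at least one of the two chains are active. Nearby zeros of $z_{\nu}$ are again witnesses.

Let $N^{\nu}$ be the set of predecessors $\mu$ of $\nu$ such that the edge $\mu\to\nu$ is not free. Put
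\[
\vw^{\nu}=\big((w_{\mu\to\nu})_{\mu\in N^{\nu}},b_{\nu}\big)\neq0,\qquad
\vy^{\nu}=\big((y_{\mu})_{\mu\in N^{\nu}},1\big),
\]
where the outputs of the input layer are the input coordinates. At a witness, the predecessors outside $N^{\nu}$ are inactive by safety, so $\vy^{\nu}\perp\vw^{\nu}$.

\begin{lemma}\label{lem:witness}
For $\theta^{\circ}$ and every hidden $\nu\notin K_{1}$, the vectors $\vy^{\nu}$ at the witnesses of $\nu$ span $(\vw^{\nu})^{\perp}$.
\end{lemma}

\begin{proof}
By (A3) there is a point $x^{0}$ where the old first-layer pre-activations are nonzero and those of $K_{1}$ are negative. Take small balls around $x^{0}$ and the $x^{\mu}$ on which the pre-activations that are nonzero at the center stay bounded away from zero. Choose $\Lambda_{1}$ so large that, for each $\mu\in K_{1}$, the function $\Lambda_{1}z_{\mu}$ takes all values in $[-4M,0]$ on the ball around $x^{\mu}$, and is at most $-5M$ on the other balls.

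Call a coordinate of $u$ \emph{low} if it lies in $(1,2)$, and \emph{high} if it lies in $(5M,6M)$. An input is \emph{standard} if $x=x^{0}$, each $u_{k}$ with $k\in J$ is low or high, some parity input is high, and the five other coordinates are low. There $S=0$, no pre-activation vanishes, all chains are active and $e_{\ell}\geq1$. By (P2), an old neuron of a layer $\ell\geq2$ is active exactly when all inputs of its labels are low.

{\bf Tuning a neuron.} Let $\nu$ lie in layer $\ell\geq2$. Its \emph{handle} $c$ is the index of its chain or, if $\nu$ is old, one of the two indices of its color. Consider a standard input at which a parity input other than $u_{c}$ is high and, if $\nu$ is old, the other inputs of its labels are low. We claim that a positive value of $u_{c}$ turns it into a witness for $\nu$, with $\partial z_{\nu}/\partial u_{c}\neq0$.

For a chain with $c\in J$, take $u_{c}=(\ell-1)/L$, which acts like a low value in (P2). For the three other chains, take the value in $(2,4]$ that makes $z_{\nu}=0$. One viewer chain is then unaffected, so all $e_{\ell'}$ remain at least $1$. In both cases the chain is active before layer $\ell$ and has pre-activation $-1/L$ after it.

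If $\nu$ is old, (P2) and the intermediate value theorem give a zero of $z_{\nu}$ with $10^{\ell}-1<I_{\nu}<8\cdot10^{\ell}+1$. Any other neuron $\nu'$ of the same color is at least two layers away and has $|I_{\nu'}-I_{\nu}|\leq4$. By (P2), $z_{\nu'}$ is negative if $\nu'$ comes earlier and positive if it comes later. So $u_{c}$ acts on $z_{\nu}$ only through $I_{\nu}$ and the chain $\mathsf g$, and the derivative is negative. This proves the claim.

Now let $G$ be a linear form in $\vy^{\nu}$ that vanishes at all witnesses of $\nu$. We show that it is a multiple of $\vw^{\nu}$.

{\bf Layers $\ell\geq3$.} Make all inputs in $J$ high, except $u_{c}$ and, if $\nu$ is old, the inputs of its labels. Then tune $\nu$. Each old neuron of layer $\ell-1$ has a high color input, so it is inactive. The chain neurons of layer $\ell-1$ are active, and their outputs can be varied independently through their handles. Hence, after subtracting a multiple of $\vw^{\nu}$, the form $G$ involves only old neurons.

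Given an old $\mu\in N^{\nu}$, repeat this with the inputs of the labels of $\mu$ also low, apart from $u_{c}$. At most one of $\mu,\nu$ is in the core, so a high parity input remains. At the resulting witness, $\mu$ is the only active old neuron of its layer. Its coefficient in $G$ is therefore zero.

{\bf Layer $\ell=2$.} Let $\mu\in N^{\nu}$ be different from the neurons $\sigma(u_{c})$ and $\sigma(u_{\star})$. We first find a point $p_{\mu}$ that meets the conditions for a witness, except that $z_{\mu}$ vanishes too.

Start from a standard input whose $u$-coordinates are distinct, exactly one of them being high. Take for it a parity input other than $u_{c}$, and other than $u_{k}$ if $\mu$ is the neuron $\sigma(u_{k})$. Take it even if $\mu\in K_{1}$ or if both odd inputs are excluded, and odd otherwise. In the first two cases $\nu$ is not in the core, so tuning remains possible. Then make $z_{\mu}=0$ by the appropriate move:
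\begin{itemize}
\item if $\mu$ is old, replace $x^{0}$ by $x^{\mu}$;
\item if $\mu$ is $\sigma(u_{k})$ or $\sigma(u_{\star}-2)$, set $u_{k}=0$ or $u_{\star}=2$;
\item if $\mu$ is a term of $A$, move $u_{0}$;
\item if $\mu$ is the first term of $S$, lower the high input until the parity inputs sum to $4M$;
\item if $\mu$ is the term of $S$ attached to $\mu'\in K_{1}$, take $x$ near $x^{\mu'}$ with $\Lambda_{1}z_{\mu'}=u_{\mathsf e}+u_{\mathsf e'}-4M$.
\end{itemize}
These moves preserve $S=0$, $\epsilon A\leq1$, $e_{\ell'}\geq1$ and the conclusions drawn from (P2), and they create no other zero.

If $z_{\mu}$ does not involve $u_{c}$, tune $\nu$ after the move. If it does, then $c\in J$ and $\mu$ is a term of $A$ or $S$. In that case $w_{\mu\to\nu}=0$ and the move does not affect $z_{\nu}$, so we tune first. Either way we obtain $p_{\mu}$, and near $p_{\mu}$ the function $z_{\nu}$ is nonconstant on the hyperplane $\{z_{\mu}=0\}$.

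This hyperplane cuts a small ball around $p_{\mu}$ in two halves. On each half $G$ and $z_{\nu}$ are affine functions of the input, $z_{\nu}$ changes sign, and its zeros are witnesses. So $G$ is a multiple of $z_{\nu}$ on each half. By continuity on the hyperplane the two factors agree; call their value $\gamma_{\mu}$. Comparing the jumps of the gradients shows that the coefficient of $y_{\mu}$ in $G$ is $\gamma_{\mu}w_{\mu\to\nu}$.

Subtract a multiple of $\vw^{\nu}$ so that $\sigma(u_{c})$ has coefficient zero in $G$. The other neurons involving $u_{c}$ have $w_{\mu\to\nu}=0$, so $G$ does not depend on $u_{c}$ at all. Since $z_{\nu}$ does, every $\gamma_{\mu}$ is zero. Only $\sigma(u_{\star})$ and the constant remain in $G$, and $G$ vanishes on an open set where $u_{\star}>0$. Hence $G=0$.

{\bf Layer $\ell=1$.} One witness suffices, since it gives an open piece of the hyperplane $\{z_{\nu}=0\}$. The moves above, without tuning, provide one for every neuron other than $\sigma(u_{\star})$. For that neuron, take all inputs in $J$ high and $u_{\star}=0$.
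\end{proof}

For each $\nu\notin K_{1}$ fix a finite set $Z_{\nu}$ of witnesses with this spanning property. Under a small change of the parameter, each witness can be moved slightly so that it remains a witness with the same signs, and the spanning property persists.

At a witness of $\nu$, let $\beta_{\nu}$ be the sum of the products of weights along the paths from $\nu$ to the output through active neurons. It is a polynomial in the decrements of the weights entering the viewers. This polynomial is nonzero, because the path along the active viewer chain contributes a monomial that no other path produces. We define $\hat\theta$ by choosing small positive decrements for which these finitely many numbers are nonzero. Every hidden neuron outside $K_{1}$ then has a nonzero outgoing weight. Together with (A2), (A3) and the construction, this shows that $\hat\theta$ is admissible.

\subsection{The non-free coordinates are determined}\label{app:pin}

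A small ball around a witness $p\in Z_{\nu}$ consists of safe inputs. It is cut by $\{z_{\nu}=0\}$ into two open subsets of $\xset_{\hat\theta}$, whose activation patterns differ only at $\nu$. Let $F_{0}$ consist of an affine basis from each of these subsets, for all $\nu$ and $p$.

Let $\theta'$ be close to $\hat\theta$, with the same realization on $F_{0}$. For each of the two patterns near $p$, the affine maps that $\theta'$ and $\hat\theta$ compute with this pattern agree on an affine basis, so they are equal. Taking the difference between the two patterns gives
\begin{equation}\label{eq:jump}
\beta_{\nu}(\theta')\,z_{\nu}(\theta',\cdot)=\beta_{\nu}(\hat\theta)\,z_{\nu}(\hat\theta,\cdot)\quad\text{near }p.
\end{equation}
Since $\beta_{\nu}(\theta')\neq0$, we get $z_{\nu}(\theta',p)=0$ for all $p\in Z_{\nu}$.

We show by induction on $\ell$ that, after rescalings with factors close to $1$, the first $\ell$ layers of $\theta'$ and $\hat\theta$ differ only in free coordinates. Consider $\nu\notin K_{1}$ in layer $\ell$ and the vectors $\vy^{\nu}(\theta',p)$ for $p\in Z_{\nu}$. By continuity they span a space of codimension at most one. They are orthogonal to $\vw^{\nu}(\theta')$, because $z_{\nu}(\theta',p)=0$ and the other predecessors are inactive. They are also orthogonal to $\vw^{\nu}(\hat\theta)$. Indeed, by (P4) and the induction hypothesis they differ from $\vy^{\nu}(\hat\theta,p)$ only in entries indexed by $K_{1}$, where $\vw^{\nu}(\hat\theta)$ vanishes. So the two vectors $\vw^{\nu}$ are proportional, with a factor that tends to $1$ as $\theta'\to\hat\theta$, and we rescale $\nu$ to make them equal.

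For $\nu$ in the last hidden layer, \eqref{eq:jump} and (P4) now show that the output weights agree. The value at one point of $F_{0}$ gives the output bias. We have proved that $\theta'\sim_{S}\hat\theta+\delta$ for a core perturbation $\delta$ that tends to zero as $\theta'\to\hat\theta$.

\subsection{Conclusion}

{\bf a)} Let $U$ be an affine basis of the $u$-space in the open set
\[
u_{k}<-3\quad(k\in J\cup\{\star,\mathsf g\}),\qquad 0<u_{0}<1,\qquad u_{\mathsf v},u_{\mathsf v'}>4,
\]
and put $\hat F=F_{0}\cup(F\times U)$. On this open set, all terms added to the old pre-activations vanish. Therefore
\[
\realiz{\hat\theta+\delta}(x,u)-\realiz{\hat\theta}(x,u)=\realiz{\theta+\delta_{u}}(x)-\realiz{\theta}(x),
\]
where $\delta_{u}$ is the core perturbation of $\theta$ obtained by absorbing the contribution of $u$ into the biases of $K_{1}$. Among the new neurons, only the terms of $S$ can have a zero pre-activation there. So if $F$ is a finite subset of $\xset_{\theta}$, a generic choice of $U$ gives $\hat F\subset\xset_{\hat\theta}$.

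Let $\theta'$ be close to $\hat\theta$, with the same realization on $\hat F$. By Section~\ref{app:pin} we may assume that $\theta'=\hat\theta+\delta$. Since $F$ determines the core, each $\theta+\delta_{u}$ with $u\in U$ is obtained from $\theta$ by rescaling $K_{1}$. The factors are determined by the weights coming from $x$, so they do not depend on $u$. Hence the biases in $\delta_{u}$ are the same for all $u\in U$, and the weights from $u$ to $K_{1}$ vanish. As $K_{1}$ feeds no new neuron, the same rescaling maps $\hat\theta$ to $\theta'$.

{\bf b)} Let $\hat F$ be a set of fewer than $N$ inputs $(x,u)$. Its projection on the $x$-coordinates is evaded by arbitrarily small core perturbations $\delta$ of $\theta$, which we extend by zero. We check that $\realiz{\hat\theta+\delta}=\realiz{\hat\theta}$ at each point of $\hat F$ when $\delta$ is small.

If $S\leq4$, this follows from (P3) and (P4). If $S>4$, the viewers are inactive by (P1), so no new neuron has an output that depends on $\delta$. It remains to consider the old neurons of the last hidden layer.
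\begin{itemize}
\item If $A\geq1$, then $\bar y-y_{\mathsf g,L-2}\geq\epsilon$ and $e_{L-1}=0$. By the choice of $\Lambda$ their pre-activations are negative, and they remain so.
\item If $A<1$, then $u_{k}+1\leq A<1$ for all $k\in J\cup\{\star\}$, so all $e_{\ell}$ and $I_{\nu}$ vanish. Their outputs are $\sigma(y_{\nu}(\theta+\delta,x)-\gamma)$, where $\gamma=\Lambda(\bar y-y_{\mathsf g,L-2})\geq0$ does not depend on $\delta$. They are unchanged by the choice of $\delta$.
\end{itemize}
Finally $\hat\theta+\delta\not\sim_{S}\hat\theta$, because rescalings preserve zero weights. So $\hat\theta$ is not locally S-identifiable from $\hat F$. \qed

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

For a set $\mathcal{A}$ of activation patterns, let $G_{\mathcal{A}}(\theta')$ list the coefficients of the affine maps that $\theta'$ computes with these patterns. There are finitely many such polynomial maps. Outside a set of measure zero, the differential of each of them has maximal rank, and hence locally constant rank.

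Let $\theta$ be a non-degenerate parameter outside this set, and let $\mathcal{A}$ consist of its patterns on $\xset_{\theta}$. The map $G_{\mathcal{A}}$ is constant on the rescaling orbit of $\theta$, which has dimension $|H|$, so its rank $r$ is at most $P-|H|$. For $x\in\xset_{\theta}$ and $\theta'$ near $\theta$, the value $\realiz{\theta'}(x)$ is a linear form in $G_{\mathcal{A}}(\theta')$, and these forms span all coordinates. Choose a set $F\subset\xset_{\theta}$ of $r$ points at which the gradients of $\realiz{\theta'}(x)$ at $\theta'=\theta$ are independent.

Near $\theta$, the parameters that agree with $\theta$ on $F$ form a manifold of codimension $r$. It contains the level set of $G_{\mathcal{A}}$, which is also a manifold of codimension $r$ by the constant rank theorem. The two therefore coincide near $\theta$. So a nearby parameter that agrees with $\theta$ on $F$ also agrees with it on the finite set of Theorem~\ref{th:SG}, and is a rescaling of $\theta$. \qed

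\end{document}
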